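\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Bez}{Bez}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Local Rates and Lower Bounds for Stabilized Lagrange
Multiplier Methods based on Second-order Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear Lagrange multiplier second-order flow (LLM-SOF) method of Li, Liu,
Mao, Wei and Zhao contains a positive semidefinite operator $\cL$ whose choice
was left open. We study how far a symmetric $\cL$ can improve the local
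convergence factor at a nondegenerate minimizer, for constant damping and a
fixed time step $h$. Let $\omega_1^2\le\dots\le\omega_N^2$ be the eigenvalues
of the Hessian, $\bar\omega=(\omega_1\cdots\omega_N)^{1/N}$ and
$\tau_j=\tan\frac{(2j-1)\pi}{4N}$. If $\omega_j/\tau_j$ is nonincreasing, the
best factor over all operators and damping coefficients is exactly
$1/(1+h\bar\omega)$. Under the same condition, a positive semidefinite damping
matrix attains the classical bound $\bar\omega$ on the decay rate of $N$ linear
oscillators. For every Hessian, the factor is at least
$1-h\min_m(\prod_{j\le m}\omega_j/\tau_j)^{1/m}$, which shows that the
constants in the condition are sharp for small $h$. For the $N$-mode
discretization of $-u''+qu$ on $(0,\pi)$ with Dirichlet--Neumann conditions and
$h=1/N$, the best factor tends to $e/(e+1)$ if $q\ge0$, but is $1-\Theta(1/N)$
if $-\frac14<q<0$.
\end{abstract}

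\section{Introduction}
Second-order dissipative flows are a standard source of accelerated
optimization algorithms, from the heavy ball method \cite{Polyak} to
energy-stable schemes for variational problems \cite{Chen}. Their speed depends
strongly on the damping. Semi-implicit discretizations often contain a
stabilization operator, which turns the damping coefficient into a matrix and
so offers many more parameters to tune.

Recently, Li et al.\ \cite{Li} introduced the LLM-SOF method and its relaxed
variant RSOF. Both dissipate a modified pseudo-energy for every time step and
every positive semidefinite stabilization operator $\cL$. Their convergence
theorem gives no rate, and their experiments use $\cL=I$. In their conclusion
they name the unexplored choice of $\cL$ as a possible limit on the convergence
of the method. We ask how much can be gained from this choice.

Consider the minimization of $f:\R^N\to\R$ near a point $x^*$ with
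$\nabla f(x^*)=0$. We assume that $f$ is $C^2$ near $x^*$, that
$A=\nabla^2f(x^*)$ is positive definite and, following the normalization of
\cite{Li}, that $f(x^*)>0$. The notation $D\succeq0$ always means that $D$ is
real, symmetric and positive semidefinite. Let $0<\omega_1\le\dots\le\omega_N$
be the eigenvalues of $A^{1/2}$, and put
\[
 \bar\omega=(\omega_1\cdots\omega_N)^{1/N},\qquad
 \tau_j=\tan\frac{(2j-1)\pi}{4N},\quad 1\le j\le N .
\]
Since $\tau_j\tau_{N+1-j}=1$, the product of the $\tau_j$ is $1$. With $x^*$
as the origin, the linearized method is a discretization of
\begin{equation}\label{flow}
 \ddot x+D\dot x+Ax=0,\qquad D\succeq0 .
\end{equation}
The constraint $D\succeq0$ says precisely that the pseudo-energy
$\frac12\|\dot x\|^2+\frac12(Ax,x)$ never increases.

The optimal decay of \eqref{flow} is an old problem in vibration theory. Modal
critical damping $D=2A^{1/2}$ has decay rate $\omega_1$. It minimizes the
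average total energy \cite{CNRV}, and it is also used in Langevin sampling
\cite{LimTao}. No damping matrix has a rate above $\bar\omega$. This bound, and
the study of its attainment by symmetric matrices, go back to Cox \cite{Cox}
and to Freitas and Lancaster \cite{FL}. The sign constraint matters, however.
For $N=2$, Arnold, Gendelman and Zharnitsky \cite{AGZ} point out that the
matrix attaining $\bar\omega$ is indefinite when the two frequencies are far
apart. On the positive side, Veseli\'c \cite{Ves} studied the spectra produced
by rank-one damping, and Castro and Cox \cite{CC} obtained arbitrarily fast
decay for a string. The numbers $\tau_j$ occur in the resolvent estimate of
Davies and Simon \cite{DS}, whose sharp constant is $\cot\frac{\pi}{4N}$. They
are the singular values of the triangular matrix $Z$ with $1$ on the diagonal
and $2$ above it. Taking $A=Z^TZ$ and $D=Z+Z^T$ therefore attains $\bar\omega$
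for the single spectrum $\omega_j=\tau_j$. We know of no earlier sharp
condition, valid in every dimension, under which some $D\succeq0$ attains
$\bar\omega$.

Our results are the following. They concern constant damping, a fixed step
$h=\Delta t$ and symmetric operators $\cL\succeq0$.
\begin{itemize}
\item \textbf{The exact optimum under a ratio condition.} If
\begin{equation}\label{ratio}
 \frac{\omega_{m+1}}{\omega_m}\le\frac{\tau_{m+1}}{\tau_m},
 \qquad 1\le m<N,
\end{equation}
then some $D\succeq0$ places all $2N$ eigenvalues of \eqref{flow} at
$-\bar\omega$, and the best local convergence factor of LLM-SOF and RSOF is
exactly $1/(1+h\bar\omega)$ for every $h>0$ (Theorem~\ref{thm:opt}). The
Hessian and the mass matrix are left unchanged. Condition \eqref{ratio} holds
whenever $\omega_j/(2j-1)$ is nonincreasing.

\item \textbf{Lower bounds for every Hessian.} For every $\cL$ and every
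$m\le N$, the local factor is at least
$1-h(\prod_{j\le m}\omega_j/\tau_j)^{1/m}$ (Theorem~\ref{thm:lower}). As a
consequence, the first result becomes false for small $h$ if any one of the
$N-1$ constants in \eqref{ratio} is increased.

\item \textbf{A sharp threshold in large dimension.} Take the first $N$ terms
of a fixed sequence of frequencies with $\omega_j/j\to1$. If
$\omega_j/(2j-1)$ is nonincreasing, as for $\omega_j=j-\frac12$, the best rate
is asymptotic to $N/e$. If $\omega_1<\frac12$, it is bounded independently of
$N$ for small $h$ (Theorem~\ref{thm:large}).
\end{itemize}

The main idea is to build the damping from a polynomial with $N$ spectral
bands, as in the theory of periodic operators \cite{MO}. Three Bezout matrices
attached to the band edges form an optimally damped system, and an inequality
for the quasi-momentum shows that these systems realize every spectrum
satisfying \eqref{ratio}.

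Section~2 identifies the local rate and constructs the optimal operator.
Section~3 proves the lower bounds. Section~4 evaluates the results on model
problems, and Section~5 discusses their scope.

\section{The stabilized scheme and its optimal operator}

\subsection{Local rate of the LLM-SOF and RSOF algorithms}
Fix $h,\eta,S>0$ and $\cL\succeq0$, and set
\[
 D=\eta I+Sh\cL,\qquad \cE^k=f(x^k)+\tfrac12\|v^k\|^2 .
\]
As $\eta$ and $\cL$ vary, $D$ ranges over all positive definite matrices.
Starting from $\xi^0=1$ and $\cE^{-1}=\cE^0$, the schemes of \cite{Li} compute
\begin{equation}\label{scheme}
\begin{aligned}
 &z^{k+1}=(I+hD)^{-1}\bigl(v^k/\xi^k-h\nabla f(x^k)\bigr),\\
 &h\eta\|z^{k+1}\|^2(\tilde\xi^{k+1})^2+\cE^k\tilde\xi^{k+1}
   =\xi^k\cE^{k-1},\qquad \tilde\xi^{k+1}>0,\\
 &v^{k+1}=\tilde\xi^{k+1}z^{k+1},\qquad x^{k+1}=x^k+hv^{k+1}.
\end{aligned}
\end{equation}
LLM-SOF takes $\xi^{k+1}=\tilde\xi^{k+1}$, and RSOF takes
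$\xi^{k+1}=\min\{\xi^k\cE^{k-1},\cE^{k+1}\}/\cE^k$.

Write $u^k=(x^k-x^*,v^k)$. The \emph{local convergence factor} is the infimum
of all $q\in(0,1)$ for which there are $C,\varepsilon>0$ such that
$\|u^k\|\le Cq^k\|u^0\|$ for all $k$ whenever $\|u^0\|\le\varepsilon$. It is
$1$ if there is no such $q$.

Replacing the multipliers by $1$ and $\nabla f(x)$ by $A(x-x^*)$ in
\eqref{scheme} gives a linear iteration $u^{k+1}=Tu^k$. Eliminating $v$ shows
that the eigenvalues of $T$ are the zeros of
\begin{equation}\label{char}
 \det\bigl((\lambda-1)^2I+h\lambda(\lambda-1)D+h^2\lambda A\bigr).
\end{equation}
Let $\varrho$ be the spectral radius of $T$.

\begin{lemma}[Local convergence factor]\label{lem:local}
The local convergence factor of both LLM-SOF and RSOF is $\min\{\varrho,1\}$.
\end{lemma}

\begin{proof}
Put $\tilde\cE^k=\xi^k\cE^{k-1}$. One step is a continuous map of
$(u^k,\xi^k,\tilde\cE^k)$ near its fixed point $(0,1,f(x^*))$, and
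\begin{equation}\label{lin}
 u^{k+1}=Tu^k+o(\|u^k\|)\quad\text{as }
 (u^k,\xi^k,\tilde\cE^k)\to(0,1,f(x^*)).
\end{equation}
If $u^0=\varepsilon u$, then $u^k/\varepsilon\to T^ku$ as $\varepsilon\to0$,
for each fixed $k$. Any admissible $q$ thus satisfies $\|T^k\|\le Cq^k$ for
all $k$, so $q\ge\varrho$.

Conversely, let $\varrho<q<1$ and choose a norm with $\|T\|_*<q$. Suppose that
$\|u^j\|_*\le q^j\varepsilon$ for $j\le k$. We have
$\tilde\cE^k=\cE^0-h\eta\sum_{j=1}^k\|v^j\|^2$ for LLM-SOF and
$\tilde\cE^k=\min_{0\le j\le k}\cE^j$ for RSOF. In both cases
$\tilde\cE^k=f(x^*)+O(\varepsilon^2)$ and $\xi^k=1+O(\varepsilon^2)$,
uniformly in $k$. For small $\varepsilon$, \eqref{lin} gives
$\|u^{k+1}\|_*\le q\|u^k\|_*$. By induction, $q$ is admissible.
\end{proof}

The substitution $\lambda=1/(1-hs)$ turns the matrix in \eqref{char} into
$h^2\lambda^2Q(s)$, where
\[
 Q(s)=s^2I+sD+(1-hs)A .
\]
No zeros are lost, since $\lambda=0$ is not a zero of \eqref{char} and
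$Q(1/h)$ is invertible. For any $D\succeq0$ define the \emph{rate} by
\[
 \sigma_h(A,D)=\min_{\det Q(s)=0}\frac{|1-hs|-1}{h}\quad(h>0),\qquad
 \sigma_0(A,D)=\min_{\det Q(s)=0}(-\re s)\quad(h=0).
\]
Then $\varrho=1/(1+h\sigma_h)$ for $h>0$, and $\sigma_0$ is the decay rate of
\eqref{flow}. The best rate is
\[
 \sigma_h^*(A)=\sup_{D\succeq0}\sigma_h(A,D).
\]
By continuity of the zeros, the supremum over positive definite $D$ is the
same.

Every zero of $\det Q$ satisfies $|s|\ge\sigma_h$, and the $2N$ zeros have
product $\det A$. The choice $D=2A^{1/2}+hA$ gives $Q(s)=(sI+A^{1/2})^2$.
Hence
\begin{equation}\label{trivial}
 \omega_1\le\sigma_h^*(A)\le\bar\omega,\qquad h\ge0 .
\end{equation}
If $D$ commutes with $A$, two of the zeros have product $\omega_1^2$, so
$\sigma_h\le\omega_1$. This applies in particular to $\cL=I$.

\subsection{Construction of the optimal operator}
Let $N\ge2$. The first lemma is due to Davis \cite{Davis}. We include a proof
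because we need continuous dependence on the parameters.

\begin{lemma}[Prescribed critical values]\label{lem:davis}
For each $c\in(0,\infty)^{N-1}$ there is a unique polynomial
$P(t)=\prod_{j=1}^N(t-t_j)$ with $0=t_1<\dots<t_N$ whose critical points
$e_m\in(t_m,t_{m+1})$ satisfy $|P(e_m)|=c_m$. It depends continuously on $c$.
\end{lemma}

\begin{proof}
Consider the smooth map $(t_2,\dots,t_N)\mapsto(\log|P(e_m)|)_{m<N}$. Since
$P'(e_m)=0$, its derivative in a direction $\dot t$ has the components
$-\sum_{j\ge2}\dot t_j/(e_m-t_j)$. They are the values at $N-1$ points of a
rational function whose numerator has degree at most $N-2$, so they all vanish
only if $\dot t=0$. The map is also proper. Indeed, Chebyshev's bound for monic
polynomials on $[0,t_N]$ gives $2(t_N/4)^N\le\max_mc_m$, and
$c_m\le(t_{m+1}-t_m)t_N^{N-1}$. A proper local diffeomorphism from a connected
open set to $\R^{N-1}$ is a covering, hence a diffeomorphism.
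\end{proof}

From now on let $c\in[1,\infty)^{N-1}$. For $y\in[-1,1]$, all zeros of $P-y$
are then real. The set $E=\{z\in\mathbb C:P(z)\in[-1,1]\}$ is the union of $N$
real \emph{bands} $[a_j,b_j]$, on each of which $P$ is monotone, and
\begin{equation}\label{interlace}
 a_j<t_j<b_j,\qquad b_m\le e_m\le a_{m+1}.
\end{equation}
Moreover, $b_m=a_{m+1}$ exactly when $c_m=1$. Define
\[
 \alpha(t)=\prod_j(t-a_j),\qquad \beta(t)=\prod_j(t-b_j),\qquad
 \varphi=-\alpha/\beta .
\]
Then
\begin{equation}\label{pell}
 P^2-\alpha\beta=1 .
\end{equation}
After common factors are cancelled, $\varphi$ is positive in the interior of
$E$. We set
\[
 w_j(c)=\sqrt{\varphi(t_j)},\qquad 1\le j\le N .
\]
These numbers depend continuously on $c$. They need not increase with $j$.

\begin{lemma}[An optimally damped system]\label{lem:bez}
For every $c\in[1,\infty)^{N-1}$ there is $D_0\succeq0$ such that
\[
 \det\bigl(s^2I+sD_0+\diag(w_j^2)\bigr)=(s+1)^{2N}.
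\]
In particular, $\prod_jw_j=1$.
\end{lemma}

\begin{proof}
For polynomials $p,q$ of degree at most $N$, let $\Bez(p,q)$ be the matrix of
the values of the polynomial
\[
 \frac{p(x)q(y)-q(x)p(y)}{x-y}
\]
at the points $(x,y)=(t_i,t_j)$. It is congruent, through a Vandermonde matrix,
to the Bezout matrix of $p$ and $q$. It is therefore invertible whenever $p$
and $q$ have degree $N$ and no common zero \cite[Chapter~13]{LT}.

By \eqref{interlace}, the numbers $P'(t_j)$, $\alpha(t_j)$ and $-\beta(t_j)$
all have the sign $(-1)^{N-j}$. Hence
\[
 K=\Bez(P,\alpha)=\diag\bigl(P'(t_j)\alpha(t_j)\bigr),\qquad
 M=\Bez(\beta,P)=\diag\bigl(-P'(t_j)\beta(t_j)\bigr)
\]
are positive definite, and $M^{-1}K=\diag(w_j^2)$. Again by \eqref{interlace},
\[
 \varphi(t)=-1+\sum_l\frac{r_l}{b_l-t},\qquad
 r_l=\frac{\alpha(b_l)}{\beta'(b_l)}\ge0 .
\]
The matrix $C=\Bez(\beta,\alpha)$ consists of the values of
\[
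 \beta(x)\beta(y)\frac{\varphi(x)-\varphi(y)}{x-y}
 =\sum_lr_l\,\frac{\beta(x)}{b_l-x}\,\frac{\beta(y)}{b_l-y},
\]
so $C\succeq0$. By bilinearity,
\[
 s^2M+sC+K=\Bez(P+s\beta,\ \alpha+sP).
\]
For complex $s\ne-1$, both polynomials on the right have degree $N$. They have
no common zero, because \eqref{pell} gives
$P\,(P+s\beta)-\beta\,(\alpha+sP)=1$. Thus $s^2M+sC+K$ is singular only at
$s=-1$, and $D_0=M^{-1/2}CM^{-1/2}$ has the stated property.
\end{proof}

It remains to choose $c$ so that the $w_j$ are the given frequencies. For this
we examine the two ends of the range of each $c_m$.

\begin{lemma}[Closed and wide gaps]\label{lem:gaps}
Let $1\le m<N$ and $c\in[1,\infty)^{N-1}$.

\noindent\textbf{Case 1 (Closed gap):} if $c_m=1$, then
$w_{m+1}/w_m\ge\tau_{m+1}/\tau_m$.

\noindent\textbf{Case 2 (Wide gap):} as $c_m\to\infty$, we have
$w_1\cdots w_m\to1$, uniformly in the other components of $c$.
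\end{lemma}

\begin{proof}
\textbf{Proof for Case 1:} For $\phi\in(0,\pi)$ let $t_j(\phi)$ be the zero of
$P-\cos\phi$ in the $j$th band. For $\im z>0$ define the quasi-momentum
\[
 \theta(z)=\pi+\frac iN\Bigl(\log2+\frac1\pi\int_0^\pi
 \sum_{j=1}^N\log\bigl(z-t_j(\phi)\bigr)\,d\phi\Bigr),
\]
with principal logarithms. Each $\arg(z-t_j(\phi))$ lies in $(0,\pi)$, so
$0<\re\theta<\pi$. Write $2P(z)=\zeta+\zeta^{-1}$ with $|\zeta|\ge1$. Then
$2P(z)-2\cos\phi=(\zeta-e^{i\phi})(\zeta-e^{-i\phi})/\zeta$, and Jensen's
formula gives
\[
 \im\theta(z)=\frac1{N\pi}\int_0^\pi\log|2P(z)-2\cos\phi|\,d\phi
 =\frac1N\log|\zeta| .
\]
The last expression is continuous in $z$, vanishes on $E$ and is positive
elsewhere. By dominated convergence, $\re\theta$ also extends continuously to
the real line, with
\[
 \re\theta(t)=\frac1N\sum_j\bigl|\{\phi\in(0,\pi):t_j(\phi)<t\}\bigr| .
\]
In particular, $\theta$ takes values in $(0,\pi)$ in the interior of $E$, and
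$\theta(t_j)=(j-\frac12)\pi/N$.

The map $\theta\mapsto\tan(\theta/2)$ sends the half-strip
$\{0<\re\theta<\pi,\ \im\theta>0\}$ into the open first quadrant. Hence
\[
 H(z)=2\log\tan\frac{\theta(z)}2
\]
is analytic in the upper half-plane, with $0<\im H<\pi$. It has continuous real
boundary values in the interior of $E$, and $H(t_j)=2\log\tau_j$. The bounded
harmonic function $\im H$ is the Poisson integral of a function $\pi\kappa$
with $0\le\kappa\le1$ and $\kappa=0$ on $E$. Consequently $H$ extends
analytically across the interior of $E$, where
\[
 H'(t)=\int_\R\frac{\kappa(y)\,dy}{(y-t)^2}
 \le\int_{\R\setminus E}\frac{dy}{(y-t)^2}
 =\sum_j\Bigl(\frac1{t-a_j}-\frac1{t-b_j}\Bigr)=(\log\varphi)'(t).
\]
Here the two terms belonging to each closed gap cancel. If $c_m=1$, the
interval $[t_m,t_{m+1}]$ lies in the interior of $E$. Integrating over it gives
$2\log(\tau_{m+1}/\tau_m)\le2\log(w_{m+1}/w_m)$.

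\noindent\textbf{Proof for Case 2:} We have
$w_j^2=\prod_i|t_j-a_i|/|t_j-b_i|$. Since $|P(a_i)|=|P(b_i)|=1$, for $i\le m$
we also have
\[
 \prod_{j\le m}\frac{|t_j-a_i|}{|t_j-b_i|}
 =\prod_{j>m}\frac{t_j-b_i}{t_j-a_i}.
\]
Therefore
\[
 \prod_{j\le m}w_j^2=\prod_{i\le m<j}
 \frac{t_j-b_i}{t_j-a_i}\cdot\frac{a_j-t_i}{b_j-t_i}.
\]
Each of these $2m(N-m)$ fractions equals $(1+\ell/r)^{-1}$, where $\ell$ is the
length of a band and $r$ is at least the distance from that band to $e_m$. As
$|P|\le1$ on the band, Chebyshev's growth inequality gives
$c_m=|P(e_m)|\le(2+4r/\ell)^N$. Hence $\ell/r\le4/(c_m^{1/N}-2)$ when
$c_m>2^N$, and the claim follows.
\end{proof}

\begin{theorem}[Optimal operator]\label{thm:opt}
Suppose that \eqref{ratio} holds. Then there is $D_0\succeq0$ with
\[
 \det(s^2I+sD_0+A)=(s+\bar\omega)^{2N},
\]
and $\sigma_h^*(A)=\bar\omega$ for every $h\ge0$. For $h,S>0$ and
$0<\eta\le h\omega_1^2$, the operator
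\[
 \cL=\frac{D_0+hA-\eta I}{Sh}\succeq0
\]
gives LLM-SOF and RSOF the local convergence factor $1/(1+h\bar\omega)$. No
choice of $\eta,S>0$ and $\cL\succeq0$ gives a smaller factor at this step.
\end{theorem}

\begin{proof}
By scaling and an orthogonal change of basis, it suffices to construct $D_0$
when $\bar\omega=1$ and $A=\diag(\omega_j^2)$. If all $\omega_j$ equal $1$,
take $D_0=2I$. Otherwise $\omega_1\cdots\omega_m<1$ for every $m<N$. Put
\[
 g_j(c)=\log\frac{w_j(c)}{\omega_j},\qquad\text{so that }\sum_{j=1}^Ng_j(c)=0 .
\]
By Lemma~\ref{lem:gaps} and \eqref{ratio}, there is $\Lambda>1$ such that, for
every $m<N$,
\begin{equation}\label{faces}
 c_m=1\ \Longrightarrow\ g_{m+1}\ge g_m,\qquad\quad
 c_m=\Lambda\ \Longrightarrow\ g_1+\dots+g_m>0 .
\end{equation}
Consider the continuous self-map of $[1,\Lambda]^{N-1}$ whose $m$th component
is the point of $[1,\Lambda]$ nearest to $c_m+g_{m+1}(c)-g_m(c)$. By Brouwer's
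theorem it has a fixed point $c$.

At this point, $g_{m+1}<g_m$ would force $c_m=1$, contrary to \eqref{faces}.
So $(g_j)$ is nondecreasing. Since its sum is zero, all its partial sums are at
most zero. Now $g_{m+1}>g_m$ would force $c_m=\Lambda$, again contrary to
\eqref{faces}. Hence all $g_j$ vanish, and Lemma~\ref{lem:bez} provides $D_0$.

For $D=D_0+hA$ we have $Q(s)=s^2I+sD_0+A$, so $\sigma_h(A,D)=\bar\omega$. The
remaining assertions follow from \eqref{trivial} and Lemma~\ref{lem:local}.
\end{proof}

\section{Convergence analysis: lower bounds}
We now bound the convergence factor from below for arbitrary Hessians, first in
a fixed dimension and then uniformly in the dimension. We use the following
form of the Helton--Vinnikov theorem, formerly the Lax conjecture
\cite{HV,LPR}. \emph{Let $F(x,y,t)$ be a real homogeneous polynomial of degree
$N$ with $F(1,0,0)=1$, such that $F(\cdot,y,t)$ has only real zeros for all
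real $y,t$. Then $F=\det(xI+yB+tG)$ for some real symmetric $N\times N$
matrices $B$ and $G$.}

\begin{lemma}[Zeros of the even part]\label{lem:even}
Let $D\succeq0$ and $\chi(s)=\det(s^2I+sD+A)$. Then
\[
 \tfrac12\bigl(\chi(i\nu)+\chi(-i\nu)\bigr)=\prod_{j=1}^N(\nu_j^2-\nu^2)
\]
with $0<\nu_1\le\dots\le\nu_N$, and
$\nu_1\cdots\nu_m\le\omega_1\cdots\omega_m$ for $1\le m\le N$.
\end{lemma}

\begin{proof}
Define the real homogeneous polynomial
\[
 F(x,y,t)=\tfrac12\det(xI+yA+itD)+\tfrac12\det(xI+yA-itD).
\]
It is even in $t$. For real $y$ and $t\ge0$, the eigenvalues $\mu_j$ of
$yA+itD$ satisfy $\im\mu_j\ge0$, and
$2F=\prod_j(x+\mu_j)+\prod_j(x+\bar\mu_j)$. If all $\mu_j$ are real, so are the
zeros of $F(\cdot,y,t)$. Otherwise the first product has strictly larger
modulus than the second whenever $\im x>0$, and again all zeros are real.

Hence $F=\det(xI+yB+tG)$ with $B,G$ real symmetric. Setting $t=0$ shows that
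$B$ has the eigenvalues $\omega_j^2$. Put
\[
 Y=\begin{pmatrix}0&B^{1/2}\\B^{1/2}&G\end{pmatrix},\qquad
 Y^{-1}=\begin{pmatrix}-B^{-1/2}GB^{-1/2}&B^{-1/2}\\B^{-1/2}&0\end{pmatrix}.
\]
Then
\[
 \tfrac12\bigl(\chi(i\nu)+\chi(-i\nu)\bigr)=F(-\nu^2,1,\nu)
 =(-1)^N\det(\nu I-Y).
\]
This polynomial is even, and $Y$ is symmetric and invertible. So the
eigenvalues of $Y$ have the form $\pm\nu_j$ with $\nu_j>0$.

Let $U$ be spanned by orthonormal eigenvectors of $B$ for
$\omega_1^2,\dots,\omega_m^2$. The compression of $Y^{-1}$ to $U\oplus U$ has a
zero diagonal block, and its determinant has modulus
$(\omega_1\cdots\omega_m)^{-2}$. This is at most the product of the $2m$
largest singular values of $Y^{-1}$, which is $(\nu_1\cdots\nu_m)^{-2}$.
\end{proof}

\begin{theorem}[Lower bounds for every Hessian]\label{thm:lower}
For $1\le m\le N$ let $R_m=(\prod_{j\le m}\omega_j/\tau_j)^{1/m}$. Then
\begin{equation}\label{Rm}
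 \frac1{\sigma_h^*(A)}\ge\frac1{R_m}-h,\qquad h\ge0 .
\end{equation}
In particular, for all $h,\eta,S>0$ and $\cL\succeq0$, the local convergence
factor of LLM-SOF and RSOF is at least $1-h\min_mR_m$.
\end{theorem}

\begin{proof}
First let $h=0$, and let $D\succeq0$ have rate $\sigma=\sigma_0(A,D)>0$. Write
the zeros of $\chi$ as $-p_l+iq_l$, where $p_l\ge\sigma$. Let $\Phi(\nu)$ be
the continuous argument of $\chi(i\nu)$ with $\Phi(0)=0$. It is odd, and
\[
 \Phi'(\nu)=\sum_{l=1}^{2N}\frac{p_l}{p_l^2+(\nu-q_l)^2}.
\]
So $\Phi$ increases strictly from $0$ to $N\pi$ on $[0,\infty)$, and the zeros
in Lemma~\ref{lem:even} are determined by $\Phi(\nu_j)=(j-\frac12)\pi$. The
integral of each summand over $[-\nu,\nu]$ is largest when $q_l=0$. Thus
\[
 \Phi(\nu)\le\sum_l\arctan\frac{\nu}{p_l}\le2N\arctan\frac\nu\sigma,
 \qquad \nu\ge0 .
\]
It follows that $\nu_j\ge\sigma\tau_j$, and Lemma~\ref{lem:even} gives
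$\sigma\le R_m$.

Now let $h>0$ and $\varrho<1$. Substituting $\lambda=1+hw$ turns the matrix in
\eqref{char} into $h^2$ times
\[
 w^2(I+hD)+w(D+hA)+A .
\]
All zeros of its determinant satisfy $\re w\le-(1-\varrho)/h$. After a
congruence with $(I+hD)^{-1/2}$, this is the pencil of a flow \eqref{flow} with
stiffness matrix $(I+hD)^{-1/2}A(I+hD)^{-1/2}$. By the min--max principle, the
$j$th eigenvalue of that matrix is at most $\omega_j^2$. The case $h=0$
therefore gives $(1-\varrho)/h\le R_m$. Finally,
$h/(1-\varrho)=1/\sigma_h+h$, which proves \eqref{Rm}.
\end{proof}

For $h=0$, the case $m=N$ is the classical bound $R_N=\bar\omega$, and the case
$m=1$ reads $\sigma_0^*\le\omega_1\cot\frac\pi{4N}$. By
Theorem~\ref{thm:opt}, all $N$ bounds are equalities at $h=0$ when
$\omega_j/\tau_j$ is constant.

\begin{corollary}[Sharpness of the ratio condition]\label{cor:sharp}
If $\omega_j/\tau_j$ is nondecreasing and not constant, then
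$R_1<\bar\omega$, and $\sigma_h^*(A)<\bar\omega$ for
$0\le h<1/R_1-1/\bar\omega$. In particular, Theorem~\ref{thm:opt} fails for
small $h$ if any one constant in \eqref{ratio} is increased.
\end{corollary}

\begin{proof}
The numbers $\omega_j/\tau_j$ have minimum $R_1$ and geometric mean
$\bar\omega$, so $R_1<\bar\omega$ and \eqref{Rm} applies. For the last
assertion, take the spectrum for which all the modified conditions are
equalities.
\end{proof}

The bounds $R_m$ grow with $N$. The next theorem shows that a single violated
product inequality can keep the rate bounded. Its proof passes to a dissipative
Volterra operator, and the trace estimate in it is a variant of Krein's theorem
on such operators \cite[Chapter~IV]{GK}; see \cite{KL} for quadratic pencils.

\begin{theorem}[Threshold in large dimension]\label{thm:large}
Let $0<\omega_1\le\omega_2\le\cdots$ be an infinite sequence, and let
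$A_N=\diag(\omega_1^2,\dots,\omega_N^2)$.

\noindent\textbf{Case 1 (Full acceleration):} if $\omega_j/(2j-1)$ is
nonincreasing, then $\sigma_h^*(A_N)=(\omega_1\cdots\omega_N)^{1/N}$ for all
$N\ge1$ and $h\ge0$.

\noindent\textbf{Case 2 (Bounded acceleration):} suppose that, for some
$\gamma>0$ and some $m\ge1$,
\begin{equation}\label{deficit}
 \liminf_{j\to\infty}\frac{\omega_j}j\ge\gamma,\qquad
 \prod_{j\le m}\omega_j<\prod_{j\le m}\gamma\bigl(j-\tfrac12\bigr).
\end{equation}
Then there are $C,h_0>0$ such that $\sigma_h^*(A_N)\le C$ for all $N\ge1$ and
$0\le h\le h_0$.
\end{theorem}

\begin{proof}
\textbf{Proof for Case 1:} Since $\tan(x)/x$ increases on $(0,\pi/2)$, the
quotient $\tau_j/(2j-1)$ increases with $j$. So \eqref{ratio} holds, and
Theorem~\ref{thm:opt} applies.

\noindent\textbf{Proof for Case 2:} Suppose the claim is false. Then there are
$N_r$, $h_r\to0$ and $D_r\succeq0$ with
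$\sigma_r:=\sigma_{h_r}(A_{N_r},D_r)\to\infty$. By \eqref{trivial},
$N_r\to\infty$. Let $Q_r$ be the corresponding pencils. On $\ell^2$, let
$\Pi_n$ be the projection onto the first $n$ coordinates and let
$W=\diag(1/\omega_j)$, a Hilbert--Schmidt operator. Extend $D_r$ by zero and
put $B_r=WD_rW$.

\emph{A limit operator.} For $0\le y<\sigma_r$, the symmetric matrix $Q_r(-y)$
is invertible. It is positive definite at $y=0$, hence throughout this range.
Therefore
\[
 0\preceq B_r\preceq yW^2+(y^{-1}+h_r)I,\qquad 0<y<\sigma_r .
\]
Taking $y=\omega_{n+1}$ gives
\begin{equation}\label{tail}
 \limsup_{r\to\infty}\|(I-\Pi_n)B_r(I-\Pi_n)\|\le\frac2{\omega_{n+1}},
 \qquad n\ge0 .
\end{equation}
In particular $(B_r)$ is bounded. Positivity gives
$\|B_r(I-\Pi_n)\|^2\le\|B_r\|\,\|(I-\Pi_n)B_r(I-\Pi_n)\|$, so
$\limsup_r\|B_r-\Pi_nB_r\Pi_n\|\to0$ as $n\to\infty$. A diagonal subsequence
thus converges in norm to a compact operator $B\succeq0$. By \eqref{tail}, the
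$j$th largest eigenvalue of $B$ is at most $2/\omega_j$. Hence $B$ is
Hilbert--Schmidt. Along the subsequence,
\[
 V_r=\begin{pmatrix}B_r-h_r\Pi_{N_r}&\Pi_{N_r}W\\-\Pi_{N_r}W&0\end{pmatrix}
 \longrightarrow V=\begin{pmatrix}B&W\\-W&0\end{pmatrix}
\]
in norm. Since $\det(I+sV_r)=\det Q_r(s)/\det A_{N_r}$, the spectral radius of
$V_r$ is at most $1/\sigma_r$. A nonzero eigenvalue of the compact operator $V$
would be isolated, and hence a limit of eigenvalues of $V_r$. So $V$ has no
nonzero eigenvalue.

\emph{The trace of $B$.} For a Hilbert--Schmidt operator $X$ with eigenvalues
$\lambda_l$, the regularized determinant is
${\det}_2(I+X)=\prod_l(1+\lambda_l)e^{-\lambda_l}$. It is Lipschitz on bounded
sets in the Hilbert--Schmidt norm \cite[Chapter~9]{Simon}. We have
${\det}_2(I+sV)=1$ for all $s$, and the compressions of $V$ by
$\Pi_n\oplus\Pi_n$ converge to $V$ in that norm. Hence
\begin{equation}\label{det2}
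 \chi_n(s)\,e^{-s\mu_n}\to1\quad\text{locally uniformly in }\mathbb C,
\end{equation}
where
\[
 \chi_n(s)=\det\bigl(I+s\Pi_nB\Pi_n+s^2\Pi_nW^2\bigr),\qquad
 \mu_n=\sum_{j\le n}B_{jj}.
\]
For $y>0$, Hadamard's inequality and the concavity of the logarithm give
\[
 \log\chi_n(y)\le\sum_{j\le n}\log\Bigl(1+\frac{y^2}{\omega_j^2}+yB_{jj}\Bigr)
 \le\sum_{j\le n}\Bigl[\log\Bigl(1+\frac{y^2}{\omega_j^2}\Bigr)
 +\frac{yB_{jj}\,\omega_j^2}{\omega_j^2+y^2}\Bigr].
\]
Subtract $y\mu_n$, let $n\to\infty$ and use \eqref{det2}. This yields
\[
 \sum_{j\ge1}B_{jj}\frac{y^2}{\omega_j^2+y^2}
 \le\frac1y\sum_{j\ge1}\log\Bigl(1+\frac{y^2}{\omega_j^2}\Bigr).
\]
For $0<\gamma'<\gamma$ we have $\omega_j\ge\gamma'j$ for all but finitely many
$j$, and $\int_0^\infty\log(1+y^2/(\gamma'x)^2)\,dx=\pi y/\gamma'$. Letting
$y\to\infty$ and then $\gamma'\to\gamma$, we obtain
$\mu:=\sum_jB_{jj}\le\pi/\gamma$.

\emph{The contradiction.} By \eqref{det2},
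$\frac12(\chi_n(i\nu)+\chi_n(-i\nu))\to\cos(\mu\nu)$ locally uniformly in
$\mathbb C$. Also $\chi_n(s)=\det(s^2I+sD^{(n)}+A_n)/\det A_n$, where
$D^{(n)}=(\omega_iB_{ij}\omega_j)_{i,j\le n}\succeq0$. Let $\nu_j^{(n)}$ be the
zeros given by Lemma~\ref{lem:even} for this pencil. Since
$\mu\le\pi/\gamma$, Hurwitz's theorem gives
$\liminf_n\nu_j^{(n)}\ge\gamma(j-\frac12)$ for each $j$. But
$\prod_{j\le m}\nu_j^{(n)}\le\prod_{j\le m}\omega_j$ for all $n\ge m$, which
contradicts \eqref{deficit}.
\end{proof}

The sequence $\omega_j=\gamma(j-\frac12)$ belongs to Case~1, so the product
inequality in \eqref{deficit} cannot be weakened to allow equality.

\section{Model problems}
We evaluate the theorems on problems of the two types tested in \cite{Li}. All
values are obtained analytically. A constant is added to each objective to make
its minimum positive.

\subsection{Function optimization}
For $N=2$ we have $\tau_2/\tau_1=3+2\sqrt2$. Theorem~\ref{thm:opt} and
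Corollary~\ref{cor:sharp} show that $\sigma_0^*=\bar\omega$ exactly when
$\omega_2/\omega_1\le3+2\sqrt2$, in line with the observation of \cite{AGZ}.
The Rosenbrock function $(1-x)^2+100(y-x^2)^2$ lies far outside this range. At
its minimizer,
\[
 A=\begin{pmatrix}802&-400\\-400&200\end{pmatrix},\qquad
 0.399<\omega_1^2<0.4,\qquad \bar\omega=\sqrt{20}.
\]
Here $R_1=(1+\sqrt2)\,\omega_1<1.53$. So no symmetric $\cL\succeq0$ brings the
local factor below $1-1.53\,h$, whereas \eqref{trivial} alone would allow
$1/(1+\sqrt{20}\,h)$.

\subsection{Applications to PDEs}
Consider
\[
 -u''+qu=g\quad\text{on }(0,\pi),\qquad u(0)=u'(\pi)=0,
\]
with a constant $q>-\frac14$. Let $f$ be the Ritz energy restricted to the
first $N$ orthonormal modes $\sqrt{2/\pi}\,\sin((j-\frac12)x)$. Then
$\omega_j^2=(j-\frac12)^2+q$. We take $h=1/N$, a step on the scale
$1/\omega_N$ of the fastest mode.

\begin{corollary}[The Poisson equation is critical]
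Let $\varrho_N^*$ be the infimum of the local convergence factor of LLM-SOF or
RSOF over $\eta,S>0$ and symmetric $\cL\succeq0$, with $h=1/N$. As
$N\to\infty$,
\[
 \varrho_N^*\to\frac e{e+1}\quad\text{if }q\ge0,\qquad\quad
 \varrho_N^*=1-\Theta(1/N)\quad\text{if }-\tfrac14<q<0 .
\]
\end{corollary}

\begin{proof}
For $q\ge0$, Case~1 of Theorem~\ref{thm:large} applies. Since
$\omega_j/j\to1$, we have $\bar\omega\sim(N!)^{1/N}\sim N/e$. For $q<0$ we have
$\omega_1<\frac12$, so Case~2 applies with $\gamma=m=1$. Together with
\eqref{trivial}, it gives $\omega_1\le\sigma_{1/N}^*\le C$ for large $N$.
\end{proof}

With $\cL=I$, the factor is at least $1-\omega_1/N$ for every $q$. Thus the
choice of $\cL$ improves the rate by a factor of order $N$ for the Poisson
equation, but only by a bounded factor after an arbitrarily small fixed
negative shift of the Hessian.

Dirichlet problems are also covered. For the second-difference matrix
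$A=\operatorname{tridiag}(-1,2,-1)$, the frequencies are
$\omega_j=2\sin\frac{j\pi}{2N+2}$, the quotient $\omega_j/(2j-1)$ decreases,
and $\det A=N+1$. Hence
\[
 \sigma_h^*(A)=(N+1)^{1/(2N)}\qquad\text{for all }N\ge1,\ h\ge0,
\]
while operators commuting with $A$ give a rate below $\pi/(N+1)$.

For the Poisson equation on $(0,\pi)^d$ with $n$ sine modes in each direction,
the frequencies are $(j_1^2+\dots+j_d^2)^{1/2}$. Fixing $j_2,\dots,j_d$ splits
them into groups of size $n$. Each group satisfies \eqref{ratio} and has
geometric mean at least $(n!)^{1/n}\ge n/e$. A block diagonal damping matrix
and \eqref{trivial} then give $n/e\le\sigma_h^*\le\sqrt d\,n$ for all $h\ge0$,
compared with at most $\sqrt d$ for $\cL=I$.

\section{Concluding remarks}
We have found the best local convergence factor of LLM-SOF and RSOF for every
Hessian satisfying \eqref{ratio}, and we have shown that the constants in this
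condition are sharp for small steps. In large dimension, the possible gain from
$\cL$ can drop from order $N$ to order one under an arbitrarily small shift of
the Hessian.

These results describe what the choice of $\cL$ can achieve; they do not give a
cheap way to achieve it. The optimal operator depends on the exact Hessian, and
its gain is asymptotic. For instance, if \eqref{flow} starts at rest on the
lowest eigenvector, the pseudo-energy law gives
$\|\dot x\|\le\omega_1\|x(0)\|$. Hence
$\|x(t)\|\ge(1-\omega_1t)\|x(0)\|$ for every $D\succeq0$. The lower bounds must
also depend on the step, since for $S\cL=A$ the linear iteration tends to
Newton's method as $h\to\infty$. Adaptive steps, time-dependent damping and
nonsymmetric operators are not treated here. Finally, we have not characterized
all spectra for which $\bar\omega$ is attained: when $\omega_j/\tau_j$ is not
monotone, a gap remains between \eqref{ratio} and the necessary conditions of
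Theorem~\ref{thm:lower}.

\end{document}
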